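# The Nonlinear Scope of Existence without Convexity for Control Problems with Singular Components

Claude

*Autonomous unpublished manuscript*

We determine how far the lower closure theorem of E. J. Balder (*J. Math. Anal. Appl.* **101** (1984), 527–539) extends to systems $\dot x=f(t,x)+c(t,u)$ ordered by a closed convex cone. Let $f$ be of class $C^{1,1}$ in $x$, with integrable bounds in $t$. Barring blow-up of the limiting trajectory, the theorem holds for all control terms if and only if, for every $p$ in the dual cone, $p\cdot f$ is concave and nondecreasing on the hyperplanes orthogonal to $p$. This admits projective drifts and feedback of the singular components. If arbitrary Volterra kernels are allowed and a regular component is present, the regular part of the drift must be affine. The smoothness assumption is sharp: one explicit perturbation, lying in every class $C^{1,\gamma}$ with $\gamma<1$, restores the theorem for all $C^{1,1}$ differential systems without feedback of the singular components.

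## 1. Introduction

Let $T$ be the unit interval with Lebesgue measure, and let $K\subset\mathbb R^N$ be a closed convex cone. We write $x\le x'$ if $x'-x\in K$, and set $K^*\equiv\{p:p\cdot e\ge0\text{ for all }e\in K\}$. A sequence $\{w_k\}\subset\mathscr L_1(T;\mathbb R^N)$ is called *tame* if

$$\sup_k\int_T|w_k|<+\infty\quad\text{and}\quad\{\operatorname{dist}(w_k(\cdot),K)\}\text{ is uniformly integrable.}\tag{1.1}$$

Our point of departure is the following result.

**FATOU LEMMA** (Balder [2]). *Let $K=\mathbb R^N_+$. If $\{w_k\}$ is tame and $\int_Tw_k\to x_\infty$, then some integrable $w_*$ satisfies $\int_Tw_*\le x_\infty$ and has $w_*(t)$ a limit point of $\{w_k(t)\}$ for a.e. $t$.*

From it Balder [3] deduced a lower closure theorem, and hence existence without convexity, for linear Volterra systems. This unified work going back to Neustadt [16] and Cesari [9]. His state $x=(y,\bar y)$ consists of $n$ regular components and $\bar n$ singular components in the sense of McShane [15]. The relevant cone is

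$$K_0\equiv\{0\}\times\mathbb R^{\bar n}_+\subset\mathbb R^{n+\bar n}.$$

Two structural assumptions are made in [3]: the equations are linear in the state, and $\bar y$ does not occur on their right-hand sides. We ask how much of this is needed. For the equation

$$\dot x(t)=f(t,x(t))+w(t),\qquad x(\alpha)=v,\tag{D}$$

the answer is the following condition.

**(H)** *For a.e. $t$ and every $p\in K^*\setminus\{0\}$, the function $p\cdot f(t,\cdot)$ is concave and nondecreasing on each affine hyperplane orthogonal to $p$.*

Barring blow-up, (H) is sufficient for the Fatou lemma and the lower closure theorem to hold along (D) when $f$ is locally Lipschitz in $x$. It is necessary for either of them when $f$ is of class $C^{1,1}$ (Theorem 2.7). Corollary 2.10 describes the drifts concerned when $K=K_0$ and $n\ge1$. Theorem 2.11 settles the same question for the integral equations of [3], with $n\ge 1$, and the answer is more restrictive. Theorem 2.12 shows that necessity breaks down in every class $C^{1,\gamma}$, $\gamma<1$.

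The closest earlier results are sufficient conditions. Cellina and Colombo [8] showed that a cost which is concave in the state may replace a linear one; see also Raymond [18] and Balder [4]. Bressan and Piccoli [6] extended this to differential inclusions having enough affine selections. The drifts satisfying (H) need not have affine majorants, so a different argument is required. A fuller comparison is given at the end of Section 2.

We fix some terminology. A *drift* is a function $f:T\times\mathbb R^N\to\mathbb R^N$, measurable in $t$, which has a *bound* on every ball. By this we mean a function $\ell\in\mathscr L_1(T)$ such that $\ell(t)$ majorizes both $|f(t,\cdot)|$ and its Lipschitz constant on the ball. A drift is *of class $C^{1,1}$* if its derivative $Df$ with respect to $x$ exists and also has a bound on every ball; in that case $\ell$ denotes a common bound. Vectors carry the Euclidean norm and matrices the operator norm. The unit simplex of $\mathbb R^M$ is denoted by $\Sigma$.

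## 2. Main Results

A *process* is a quadruple $(\alpha,\beta,v,w)$ with $0\le\alpha\le\beta\le1$, $v\in\mathbb R^N$ and an *input* $w\in\mathscr L_1([\alpha,\beta];\mathbb R^N)$, extended by zero to $T$. When the initial data are understood, the solution of (D) is written $x[w]$.

A sequence of processes $(\alpha_k,\beta_k,v_k,w_k)$ is *admissible* if $\{w_k\}$ is tame, the solutions $x_k$ exist on $[\alpha_k,\beta_k]$ and are uniformly bounded, and

$$(\alpha_k,\beta_k,v_k,x_k(\beta_k))\to(\alpha_0,\beta_0,v_0,x_\infty).\tag{2.1}$$

An input $w$ *closes* the sequence if the solution $x$ for $(\alpha_0,\beta_0,v_0,w)$ satisfies $x(\beta_0)\le x_\infty$, provided that it exists on all of $[\alpha_0,\beta_0]$. This proviso is discussed in Remark 2.8.

A *control system* consists of a product measurable function $c:T\times\mathbb R^m\to\mathbb R^N$ and a multifunction $U$ with nonempty values and product measurable graph, such that

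$$Q(t)\equiv c(t,U(t))+K\text{ is closed for a.e. }t,\tag{2.2}$$

$$c(\cdot,u(\cdot))\text{ is integrable whenever it has an integrable majorant for }\le.\tag{2.3}$$

In (2.3), $u$ is any measurable selection of $U$ on a subinterval. For $K=K_0$ this condition only keeps the singular components from taking the value $-\infty$. A selection $u$ for which $c(\cdot,u(\cdot))$ is integrable is a *control*.

We consider three properties of a drift.

**(F)** Every admissible sequence is closed by an input $w_*$ such that $w_*(t)$ is a limit point of $\{w_k(t)\}$ for a.e. $t$.

**(L)** For every control system, every admissible sequence with inputs $c(\cdot,u_k(\cdot))$ is closed by $c(\cdot,u_*(\cdot))$ for some control $u_*$.

**(E)** Suppose that a control system has $c(t,U(t))$ integrably bounded, and that for given $(\alpha,\beta,v)$ its solutions all exist and are uniformly bounded. Then $p\cdot x(\beta)$ attains its minimum for every $p\in K^*$.

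For $f=0$ and $K=\mathbb R^N_+$, (F) is the Fatou lemma. For $K=K_0$, tameness amounts to (2.15)–(2.17) of [3], and (L) is the conclusion of [3, Theorem 2.2]. Clearly (L) implies (E).

The monotonicity part of (H) says that, for a.e. $t$ and all $x$,

$$p\cdot f(t,x+e)\ge p\cdot f(t,x)\qquad\text{if }p\in K^*,\ e\in K,\ p\cdot e=0.\tag{2.4}$$

This is quasimonotonicity in the sense of Volkmann [20], and the next lemma is the usual comparison principle.

**LEMMA 2.1.** *Suppose (2.4) holds. If $x,x'$ are absolutely continuous on $[\alpha,\beta]$, $x(\alpha)\le x'(\alpha)$ and $\dot x-f(t,x)\le\dot x'-f(t,x')$ a.e., then $x\le x'$ on $[\alpha,\beta]$.*

*Proof.* Let $e(t)$ be the projection of $x'(t)-x(t)$ onto $K$, and put $p\equiv x+e-x'$. Then $p\in K^*$, $p\cdot e=0$ and $|p|=\operatorname{dist}(x'-x,K)$. Hence, almost everywhere,

$$\tfrac12\tfrac{d}{dt}|p|^2=p\cdot(\dot x-\dot x')\le p\cdot(f(t,x)-f(t,x'))\le p\cdot(f(t,x+e)-f(t,x'))\le\ell|p|^2.$$

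Gronwall's inequality gives $p=0$. Q.E.D.

A *relaxed input* on $J=[t_-,t_+]$ is a measurable family $\nu=(\nu_t)$ of probability measures on $\mathbb R^N$ such that $\rho(t)\equiv\int|\xi|\,\nu_t(d\xi)$ is integrable. Let $q(t)$ be the barycenter of $\nu_t$, and let $S$ be the set of integrable selections of $\operatorname{supp}\nu_t$. A selection of least norm shows that $S\neq\emptyset$. By Hiai and Umegaki [12, Theorem 1.5], the closed convex hull $\bar S$ of $S$ in $\mathscr L_1$ consists of all integrable selections of $\overline{\operatorname{co}}\operatorname{supp}\nu_t$. Put

$$\mathscr V\equiv\{d\in\mathscr L_1(J;\mathbb R^N):q\pm d\in\bar S,\ |d|\le\rho\}.$$

This set is convex and weakly compact, and it is stable under multiplication by measurable functions of modulus at most $1$. For measurable $\psi$ with $|\psi|\le\frac12$ it contains

$$d(t)=\int\psi(t,\xi)(\xi-q(t))\,\nu_t(d\xi),\tag{2.5}$$

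because $q\pm d$ is the barycenter of the probability measure $(1\pm(\psi-\int\psi\,d\nu_t))\nu_t$.

We need a standard chattering lemma with parameters (cf. Gamkrelidze [11]).

**LEMMA 2.2.** *Let $q_1,\dots,q_M\in\bar S$, let $\Phi$ be a continuous matrix function on $J$, and let $\varepsilon>0$. There is an $\mathscr L_1$-continuous map $\theta\mapsto w_\theta$ from $\Sigma$ into $S$ such that*

$$\Big|\int_{t_-}^t\Phi\Big(w_\theta-\sum_i\theta_iq_i\Big)\Big|\le\varepsilon\qquad\text{for all }t\in J,\ \theta\in\Sigma.$$

*Proof.* By approximation we may suppose that all $q_i$ lie in the convex hull of finitely many $w^l\in S$. Then $\sum\theta_iq_i=\sum\lambda_l(\theta)w^l$, with convex weights $\lambda_l$ that are affine in $\theta$. Divide $J$ into $k$ equal intervals, and each of these into consecutive pieces of relative lengths $\lambda_l(\theta)$. Let $w_\theta=w^l$ on the union $E_l(\theta)$ of the $l$th pieces.

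As $k\to\infty$, the integral $\int_{t_-}^t(1_{E_l(\theta)}-\lambda_l(\theta))\varphi$ tends to zero uniformly in $(t,\theta)$ for continuous $\varphi$. By density the same holds for $\varphi=\Phi w^l$. Q.E.D.

We say that a drift *admits replacement* if the following holds. Let $|v|\le R$, let $\ell$ be a bound on the ball of radius $R+3$ about $0$, and let $\nu$ be a relaxed input on $J$ with

$$\int_J(\ell+\rho)\le\tfrac1{20}.\tag{2.6}$$

Then for some $w\in S$ the solution $x[w]$, started from $v$ at $t_-$, exists on $J$ and satisfies $x[w](t_+)\le x[q](t_+)$. Note that $x[q]$ exists and is bounded by $R+1$.

**LEMMA 2.3.** *A drift which satisfies (2.4) and admits replacement has properties* (F) *and* (L).

*Proof.* Consider an admissible sequence whose solutions are bounded by $R$. We pass to subsequences without relabeling.

By the subsequence splitting lemma for bounded sequences in $\mathscr L_1$ [1, Section 5.2], there are sets $B_k$ with summable measures such that $\{w_k1_{T\setminus B_k}\}$ is uniformly integrable. Obtain $q_k$ from $w_k$ by subtracting, on $B_k$, the projection of $w_k(t)$ onto $K$. Then $q_k\le w_k$, and $\{q_k\}$ is uniformly integrable by (1.1).

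By the fundamental theorem on Young measures [5], we may suppose that $q_k$ converges weakly to the barycenter $q$ of a relaxed input $\nu$ such that, for a.e. $t$, $\operatorname{supp}\nu_t$ consists of limit points of $\{q_k(t)\}$. For a.e. $t$ these are the limit points of $\{w_k(t)\}$.

Take a partition $\alpha_0=t_0<\dots<t_M=\beta_0$, or a single degenerate interval if $\alpha_0=\beta_0$. Put $t_0^k=\alpha_k$, $t^k_M=\beta_k$, and $t_i^k=t_i$ otherwise. Choose the partition so fine that (2.6) holds on each $[t_{i-1},t_i]$ and, for large $k$, the integral of $\ell+|q_k|$ over each $[t^k_{i-1},t^k_i]$ is at most $1$. We may suppose that $x_k(t_i^k)\to x^i$. Thus $x^0=v_0$ and $x^M=x_\infty$.

Fix $i$, and let $\hat x_k$ be the solution on $[t^k_{i-1},t^k_i]$ with input $q_k$ and initial value $x_k(t^k_{i-1})$. It is bounded by $R+1$, and $\hat x_k\le x_k$ by Lemma 2.1. Extended by constants, the $\hat x_k$ are equicontinuous. By uniqueness they converge to the solution $\hat x$ on $[t_{i-1},t_i]$ with input $q$ and initial value $x^{i-1}$. Hence $\hat x(t_i)\le x^i$.

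Replacement now gives a selection $w_*$ of $\operatorname{supp}\nu_t$ on $[t_{i-1},t_i]$ which steers $x^{i-1}$ to a point $\le x^i$. This defines $w_*$ on $[\alpha_0,\beta_0]$. By Lemma 2.1 and induction on $i$, every input $w\le w_*$ closes the sequence. In particular (F) holds.

In the situation of (L), (2.2) gives $w_*(t)\in Q(t)$ a.e. Aumann's selection theorem [13, Theorem 5.2] provides a measurable selection $u_*$ of $U$ with $c(t,u_*(t))\le w_*(t)$ a.e. It is a control by (2.3). Q.E.D.

The next lemma contains the main step. It shows that, under (H), the nonlinear error is dominated by a displacement which the available variations can cancel.

**LEMMA 2.4.** *A drift which satisfies* (H) *admits replacement.*

*Proof.* Condition (H) is preserved by mollification in $x$. The Jacobians of the mollified drifts along $x[q]$ are bounded by $\ell$. By weak compactness and Mazur's lemma, convex combinations of them, with mollification radii tending to zero, converge a.e. to a matrix function $A$ with $|A|\le\ell$. Put

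$$r(t,z)\equiv f(t,x[q](t)+z)-f(t,x[q](t))-A(t)z.$$

Passing to the limit, we find that the linear drift $A(t)z$ satisfies (2.4), and that $p\cdot r(t,z)\le0$ whenever $p\in K^*$ and $p\cdot z=0$. Moreover, $r(t,\cdot)$ has Lipschitz constant $2\ell(t)$ on the unit ball. Comparing $z$ with its orthogonal projection onto $p^\perp$, we obtain

$$p\cdot r(t,z)\le2\ell(t)\,|p\cdot z|\qquad(p\in K^*,\ |z|\le1).\tag{2.7}$$

Let $\dot\Phi=-\Phi A$ and $\Phi(t_+)=I$. Then $|\Phi|,|\Phi^{-1}|\le2$. Lemma 2.1 gives $\Phi(t)K\subset K$, so the transpose of $\Phi(t)$ preserves $K^*$. For any input $w$, the difference $z\equiv x[w]-x[q]$ satisfies

$$\Phi(t)z(t)=\zeta_w(t)+\int_{t_-}^t\Phi(\tau)r(\tau,z(\tau))\,d\tau,\qquad\zeta_w(t)\equiv\int_{t_-}^t\Phi(w-q).\tag{2.8}$$

The set $Z\equiv\{\int_J\Phi d:d\in\mathscr V\}$ is compact, convex and symmetric, and lies in the ball of radius $1/10$. It is a neighborhood of $0$ in its linear span $V$. If $p\perp V$, apply (2.5) with $\psi=\frac12\operatorname{sign}(p\cdot\Phi(t)(\xi-q(t)))$. This shows that $p\cdot\Phi(t)(\xi-q(t))=0$ on $\operatorname{supp}\nu_t$ for a.e. $t$. Therefore $\zeta_w(t)\in V$ for every $w\in S$.

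Choose $d_1,\dots,d_M\in\mathscr V$ such that the map $\pi(\theta)\equiv\sum\theta_i\int_J\Phi d_i$ has $\pi(\Sigma)\supset\frac12Z$. All partial integrals $\int_{t_-}^t\Phi d_i$ belong to $Z$. Apply Lemma 2.2 with $q_i=q+d_i$. Its errors lie in $V$, so we can arrange that

$$\zeta_{w_\theta}(t)\in2Z\quad(t\in J),\qquad\zeta_{w_\theta}(t_+)-\pi(\theta)\in\tfrac18Z.\tag{2.9}$$

Write $z_\theta\equiv x[w_\theta]-x[q]$. As long as $|z_\theta|\le1$, (2.8) gives $|z_\theta|\le2(\frac15+\frac15)<1$. Hence $z_\theta$ exists on $J$ and depends continuously on $\theta$.

Fix $p\in K^*$, let $s_Z(p)\equiv\max_{\xi\in Z}p\cdot\xi$, and put $\phi\equiv p\cdot(\Phi z_\theta-\zeta_{w_\theta})$. Then $\phi(t_-)=0$, and (2.7)–(2.9) give

$$\dot\phi\le2\ell\,|p\cdot\Phi z_\theta|\le2\ell\,(|\phi|+2s_Z(p)).$$

Gronwall's inequality, applied to $\phi^+$, yields $\phi(t_+)\le2(\exp(1/10)-1)s_Z(p)\le\frac14s_Z(p)$. By (2.9),

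$$p\cdot(z_\theta(t_+)-\pi(\theta))\le\tfrac12s_Z(p)\qquad\text{for all }p\in K^*.$$

The set $\frac12Z-K$ is closed and convex, so separation gives $z_\theta(t_+)-\pi(\theta)\in\frac12Z-K$. By symmetry of $Z$, the set

$$\Psi(\theta)\equiv\{\theta'\in\Sigma:z_\theta(t_+)-\pi(\theta)+\pi(\theta')\le0\}\tag{2.10}$$

is nonempty. The multifunction $\Psi$ has convex values and a closed graph. By Kakutani's theorem it has a fixed point $\theta$, and there $z_\theta(t_+)\le0$. Q.E.D.

The next two lemmas produce the counterexamples. In both, $f$ is of class $C^{1,1}$ and $p,e$ are unit vectors. For a given point $x_0$ we now write

$$A(t)\equiv Df(t,x_0),\qquad r(t,z)\equiv f(t,x_0+z)-f(t,x_0)-A(t)z.$$

With $\ell$ a bound on the unit ball about $x_0$, we have for $|z|,|z'|\le1$

$$|r(t,z)-r(t,z')|\le\ell(t)\max(|z|,|z'|)\,|z-z'|.\tag{2.11}$$

**LEMMA 2.5.** *Suppose it is false that, for a.e. $t$, $p\cdot f(t,\cdot)$ is concave on all lines parallel to $e$. Then there are $x_0$, numbers $\delta,\varepsilon>0$, and compact sets $E\subset T$ of positive measure and arbitrarily small diameter with the following property.*

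*Let $[\alpha,\beta]$ be the convex hull of $E$, and let $\Phi$ be continuous with $|\Phi-I|\le\delta$. Let $\sigma:[\alpha,\beta]\to[-\varepsilon,\varepsilon]$ be continuous, not identically zero, and constant on each component of $[\alpha,\beta]\setminus E$. Then the solution of*

$$\dot\eta=\Phi\,r(t,\Phi^{-1}(\sigma e+\eta)),\qquad\eta(\alpha)=0,\tag{2.12}$$

*exists on $[\alpha,\beta]$ and satisfies $|\eta|\le\max|\sigma|$ and $p\cdot\eta(\beta)>0$.*

*Proof.* By Rademacher's theorem $Df(t,\cdot)$ is differentiable a.e., and its pointwise and distributional derivatives agree. Hence $p\cdot D^2f(t,x)(e,e)$ exists and is positive on a set of pairs $(t,x)$ of positive measure. Fubini's theorem gives $x_0$ for which this happens on a set of times of positive measure. By Taylor's formula there are $\gamma,\delta\in(0,\frac12)$ and a set $E_1$ of positive measure such that

$$p\cdot\Phi\,r(t,\Phi^{-1}se)\ge\mu(t)s^2\qquad(|s|\le\delta,\ |\Phi-I|\le\delta)\tag{2.13}$$

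with $\mu=2\gamma$ on $E_1$. By (2.11), this holds off $E_1$ with $\mu=-8\ell$.

The theorems of Lebesgue and Egorov give a compact $E_2\subset E_1$ of positive measure and constants $C_0,d_0>0$ as follows. We have $\ell\le C_0$ on $E_2$. On every interval of length at most $d_0$ with left endpoint in $E_2$, the mean of $\mu$ is at least $\gamma$ and the mean of $\ell$ is at most $C_0$.

Let $E\subset E_2$ be compact, of positive measure and of diameter at most $d_0$. Put $\Lambda\equiv\int_\alpha^\beta\sigma^2>0$. Since $\sigma$ is constant on the gaps of $E$,

$$\int_\alpha^\beta\mu\sigma^2\ge\gamma\Lambda,\qquad\int_\alpha^\beta\ell\sigma^2\le C_0\Lambda.$$

Let $\varepsilon\le\min(\delta,\frac14)$. As long as $|\eta|\le\varepsilon$, we have $|\dot\eta|\le16\ell(\sigma^2+\varepsilon|\eta|)$. Thus $|\eta|\le C\Lambda\le C\max\sigma^2$, with $C$ independent of $\varepsilon$, $\sigma$, $\Phi$ and $E$. For small $\varepsilon$ this proves existence and the asserted bound.

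Finally, by (2.11), omitting $\eta$ from the right side of (2.12) changes it by at most $16\varepsilon\ell|\eta|$. So (2.13) gives

$$p\cdot\eta(\beta)\ge\Big(\gamma-16C\varepsilon\int_T\ell\Big)\Lambda,$$

which is positive for small $\varepsilon$. Q.E.D.

**LEMMA 2.6.** *Suppose $p\cdot Df(t,x_0)e<0$ on a set of positive measure. Then there are $\alpha<t_1<t_2<\beta$ and $\gamma,\varepsilon>0$ with the following property.*

*Let $\omega:T\to[0,1]$ be continuous and vanish on $[0,t_2]$. For $u\ge0$ supported in $[\alpha,t_1]$ with $\int u\le\varepsilon$, put $\sigma_u(t)\equiv(1-\omega(t))\int_\alpha^tu$. Then the solutions $\eta_u$ of*

$$\dot\eta=f(t,x_0+\sigma_ue+\eta)-f(t,x_0),\qquad\eta(\alpha)=0,$$

*exist on $[\alpha,\beta]$, are uniformly bounded, and satisfy*

$$p\cdot(\eta_{u'}(\beta)-\eta_u(\beta))\le-\gamma\int(u'-u)\qquad\text{if }u\le u'.\tag{2.14}$$

*Proof.* Let $\alpha<1$ be a Lebesgue point of $A$ with $p\cdot A(\alpha)e=-\kappa<0$. Take $t_1=\alpha+d$, $t_2=\alpha+2d$ and $\beta=\alpha+3d$. For small $\varepsilon$, Gronwall's inequality gives existence and $|\sigma_ue+\eta_u|\le C\varepsilon$.

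The difference $\xi\equiv\eta_{u'}-\eta_u$ solves $\dot\xi=B(t)(\xi+(\sigma_{u'}-\sigma_u)e)$ for some $B$ with $|B-A|\le C\varepsilon\ell$. Let $\Phi_B(t)$ be the transition matrix of $B$ from $t$ to $\beta$. Then

$$p\cdot\xi(\beta)=\int_\alpha^{t_1}(u'-u)(\tau)\int_\tau^\beta(1-\omega(t))\,p\cdot\Phi_B(t)B(t)e\,dt\,d\tau.$$

Choosing first $d$ and then $\varepsilon$ small, we obtain $\int_\alpha^\beta|\Phi_BB-A(\alpha)|\le\kappa d/2$. Since $\int_\tau^\beta(1-\omega)\ge d$, the inner integral is at most $-\kappa d/2$. Q.E.D.

We can now prove the principal result.

**THEOREM 2.7.** *Let $K$ be a closed convex cone. Every drift satisfying* (H) *has properties* (F), (L) *and* (E). *For a drift of class $C^{1,1}$, the four conditions* (H), (F), (L) *and* (E) *are equivalent.*

*Proof.* The first assertion follows from Lemmas 2.3 and 2.4. Suppose that $f$ is of class $C^{1,1}$ and violates (H). It suffices to refute (F) and (E). By continuity in $x$, both parts of (H) can be tested on countable dense sets of data $(x_0,p,e)$. So one of the following two cases occurs.

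*Case 1: Lemma 2.5 applies with $p\in K^*$ and $p\cdot e=0$.* Take $E$ of such small diameter that the solution of $\dot\Phi=-\Phi A$, $\Phi(\beta)=I$ satisfies $|\Phi-I|\le\delta$ on $[\alpha,\beta]$. Put

$$c(t,u)\equiv-f(t,x_0)+u\,1_E(t)\Phi(t)^{-1}e,\qquad U\equiv\{-\varepsilon,\varepsilon\},\qquad v\equiv x_0.$$

The solution for a control $u$ is $x_0+\Phi^{-1}(\sigma e+\eta)$, where $\sigma(t)=\int_\alpha^tu1_E$ is not identically zero and $\eta$ solves (2.12). Hence $p\cdot x(\beta)>p\cdot x_0$ for every control. For controls tending weakly to zero, $\sigma\to0$ uniformly, so $x(\beta)\to x_0$. Thus (E) fails. So does (F), because pointwise limit points of these inputs again come from a control.

*Case 2: Lemma 2.6 applies with $p\in K^*$, $e\in K$ and $p\cdot e=0$.* Take $\omega=0$ and $v=x_0$. The input $-f(\cdot,x_0)+ue$ has the solution $x_0+\sigma_ue+\eta_u$. Put

$$c(t,u)\equiv-f(t,x_0)+u\,1_{[\alpha,t_1]}(t)e,\qquad U\equiv[0,\varepsilon).$$

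Then $Q(t)=-f(t,x_0)+K$ is closed. By (2.14), every control $u$ is strictly improved by $(u+\varepsilon)/2$, so (E) fails.

To refute (F), use $u_k=k\varepsilon1_{[\alpha,\alpha+1/k]}$. The inputs converge a.e. to $-f(\cdot,x_0)$, whose solution is the constant $x_0$. But (2.14) gives $p\cdot x_k(\beta)\le p\cdot x_0-\gamma\varepsilon$ for large $k$. Q.E.D.

*Remark 2.8.* No solution blows up in these counterexamples. In the positive direction, the proviso about blow-up is void if $|f(t,x)|\le\ell(t)(1+|x|)$. It is also void if $K=K_0$ and $f$ does not depend on $\bar y$, in particular if $K=\{0\}$. In that case the regular parts of the pieces constructed in Lemma 2.3 join up continuously, and the singular part is obtained by integration.

**COROLLARY 2.9.** *Suppose* (H) *holds. Consider a control system, let $(\alpha,\beta,v)$ range over a compact set, and assume that no solution blows up. Let the criterion $G(\alpha,\beta,v,x(\beta))\in(-\infty,+\infty]$ be lower semicontinuous, and nondecreasing in its last argument. If some minimizing sequence has tame inputs and uniformly bounded solutions, then the minimum is attained.*

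*Proof.* A subsequence is admissible, and (L) supplies a minimizer. Q.E.D.

From now on $K=K_0$. We write $f=(g,h)$ in accordance with $x=(y,\bar y)$, and call $h$ *cooperative* if $h_i$ is nondecreasing in $\bar y_j$ for $j\ne i$. Theorem 2.7 then takes the following explicit form, in which all conditions are understood for a.e. $t$.

**COROLLARY 2.10.** (a) *If $n\ge2$, then* (H) *holds if and only if*

$$g=g_0(t)+G(t)y+(\lambda(t)\cdot y)\,y,\qquad h=h^0(t,y,\bar y)+(\lambda(t)\cdot y)\,\bar y,\tag{2.15}$$

*where $h^0$ is cooperative and its components are concave in $(y,\bar y)$.*

(b) *If $n=1$ and $f$ is of class $C^{1,1}$, then* (H) *holds if and only if $g$ does not depend on $\bar y$, $h$ is cooperative, and*

$$D^2h_i(t,x)(d,d)\le g_{yy}(t,y)\,d_0d_i$$

*for a.e. $x$, all $i$ and all $d=(d_0,\dots,d_{\bar n})$.*

(c) *If $n,\bar n\ge1$ and $f$ does not depend on $\bar y$, then* (H) *holds if and only if $g$ is affine and every $h_i$ is concave.*

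*Proof.* Fix $t$, and note that $K_0^*=\mathbb R^n\times\mathbb R_+^{\bar n}$. Condition (2.4) says precisely that $g$ does not depend on $\bar y$ and that $h$ is cooperative. It remains to interpret the concavity part of (H).

(a) Suppose (H) holds and $g$ is smooth. The vectors $p=(\pm p',0)$ show that $D^2g(y)(d,d)$ is parallel to $d$ for every $d\in\mathbb R^n$. Its $i$th component is therefore divisible by $d_i$, and comparison of components gives $D^2g(y)(d,d)=2(\lambda(y)\cdot d)d$. For $i\ne j$ this means

$$\partial_i^2g_i=2\lambda_i,\qquad\partial_i\partial_jg_j=\lambda_i,\qquad\partial_i^2g_j=0.$$

Differentiating once more, we get $\partial_i\lambda_i=0$, $2\partial_j\lambda_i=\partial_i\lambda_j$ and $2\partial_i\lambda_j=\partial_j\lambda_i$. So $\lambda$ is constant and $g$ has the stated form. Fields of this form make up a finite-dimensional space, so mollification removes the smoothness assumption.

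The scalar product of $p$ with the field $(g_0+Gy,0)+(\lambda\cdot y)x$ is affine on each hyperplane orthogonal to $p$, and is constant there in the directions of $K_0$. Subtracting this field therefore does not affect (H), and leaves $(0,h^0)$.

Every direction with nonzero regular part is orthogonal to some $p$ whose singular part is the $i$th unit vector. Hence $h_i^0$ is concave in all such directions, and by continuity in all directions. Conversely, $(0,h^0)$ satisfies (H) if $h^0$ is cooperative with concave components.

(b) If $p\cdot d=0$, then $p\cdot D^2f(d,d)=\sum_{i\ge1}p_i\,(D^2h_i(d,d)-g_{yy}d_0d_i)$. For $d_0\ne0$ the coefficients $p_i\ge0$ are arbitrary. The case $d_0=0$ follows by continuity.

(c) A hyperplane whose normal has nonzero singular part projects onto $\mathbb R^n$. So (H) makes $p'\cdot g+h_i$ concave for every $p'\in\mathbb R^n$, which forces $g$ to be affine and $h_i$ to be concave. The converse is clear. Q.E.D.

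For $\bar n=0$ and $n\ge2$, we conclude that Neustadt's compactness theorem holds for all systems as in (E) exactly when the $C^{1,1}$ drift is the projective field $g$ of (2.15). The logistic system $\dot y=Gy-(\lambda\cdot y)y+c(t,u)$ is an example.

Part (b) shows that feedback can help. The drift $(\sin y,-y^2)$ does not have property (L), whereas $(\sin y,-y^2-\bar y^2)$ does.

Next we add a drift to the integral equations of [3]:

$$x(t)=b(t,\alpha)v+\int_\alpha^t\big[a(t,\tau)y(\tau)+f(\tau,x(\tau))+b(t,\tau)w(\tau)\big]\,d\tau.\tag{I}$$

Here $t\mapsto a(t,\cdot)$ is continuous from $T$ into $\mathscr L_1(T;\mathbb R^{N\times n})$, and $a(t,\tau)=0$ for $\tau>t$. The kernel $b$ is continuous on $\{\tau\le t\}$ and block diagonal with respect to $(y,\bar y)$, and its singular block has nonnegative entries. Property (L) is defined as before, with (I) in place of (D).

**THEOREM 2.11.** *Let $n\ge1$ and let $f=(g,h)$ be of class $C^{1,1}$. Then* (I) *has property* (L) *for all such kernels if and only if, for a.e. $t$, $g$ is an affine function of $y$ alone and every $h_i$ is concave in $x$ and nondecreasing in all of $\bar y$.*

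*Proof.* We begin with sufficiency. Given an admissible sequence, extend all functions by zero. Pass to a subsequence along which $y_k$ converges weak\* in $\mathscr L_\infty$, $f(\cdot,x_k)$ converges weakly in $\mathscr L_1$, and the measures $w_k\,dt$ and $|w_k|\,dt$ converge weak\*. By (I), $x_k(t)$ converges at every $t\in(\alpha_0,\beta_0)$ which is not an atom of the last limit. Call the limit $\hat x(t)$.

Put $A\equiv Df(\cdot,\hat x)$ and $\varphi_0\equiv f(\cdot,\hat x)-A\hat x$ on $[\alpha_0,\beta_0]$, and let both vanish elsewhere. Then

$$f(\cdot,x_k)-Ax_k\to\varphi_0\text{ in }\mathscr L_1,\qquad f(t,x)-A(t)x\le\varphi_0(t)\text{ for all }x\text{ and a.e. }t\in[\alpha_0,\beta_0].\tag{2.16}$$

Absorb the term $Ax$ into the linear part of (I). The resolvent representation [3, Lemma 2.1], applied in dimension $N$, gives kernels $Y,Y_0$, continuous on $\{\tau\le t\}$, such that every solution satisfies

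$$x(\beta)=Y(\beta,\alpha)v+\int_\alpha^\beta\big[Y(\beta,\tau)w+Y_0(\beta,\tau)(f(\tau,x)-Ax)\big]\,d\tau.\tag{2.17}$$

Both kernels preserve $K_0$. Indeed, for $v\in K_0$ the unforced linear equation, with kernel $b$ or with $I$ in its place, has $y=0$. Since $D_{\bar y}h\ge0$, successive approximation gives $\bar y\ge0$.

It follows that $\{(Y(\beta_k,\cdot)w_k,w_k)\}$ is tame for $K_0\times K_0$. After passing to a subsequence, property (F) for the zero drift gives an integrable selection $w_*$ of limit points with

$$\int Y(\beta_0,\tau)w_*\,d\tau\le\lim_k\int Y(\beta_k,\tau)w_k\,d\tau.$$

Choose a control $u_*$ with $c(\cdot,u_*(\cdot))\le w_*$, as in Lemma 2.3. By (2.16) and (2.17), its input closes the sequence.

We turn to necessity. The choice $a=0$, $b=I$ gives (H), so $g$ does not depend on $\bar y$.

For the remaining conditions we use a kernel which erases the direct effect of the control before the final time. Let $\alpha<t_1<t_2<\beta$, and let $\chi,\omega:T\to[0,1]$ be Lipschitz with

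$$\chi=1\text{ on }[0,t_1],\qquad\chi=0\text{ on }[t_2,1],\qquad\omega=0\text{ on }[0,t_2],\qquad\omega(\beta)=1.$$

Given $v=x_0$, an integrable $\varphi$, a vector $e$ and a measurable set $B\subset[\alpha,t_1]$, put

$$b(t,\tau)\equiv(1-\omega(t)\chi(\tau))I,\qquad c(t,u)\equiv\varphi(t)+\dot\omega(t)\Big(x_0+\int_\alpha^{t_2}\chi\varphi\Big)+u1_B(t)e.$$

Since $\chi\dot\omega=0$ a.e., (I) becomes

$$x(t)=x_0+\sigma(t)e+\int_\alpha^t[a(t,\tau)y+f(\tau,x)+\varphi]\,d\tau,\qquad\sigma(t)\equiv(1-\omega(t))\int_\alpha^tu1_B.\tag{2.18}$$

Note that $\sigma(\beta)=0$ for every control.

Suppose that $g(t,\cdot)$ is not affine for a.e. $t$. Then Lemma 2.5 applies to the drift $g$ on $\mathbb R^n$, for some $p,e\in\mathbb R^n$ which need not be orthogonal. It yields $y_0$, $\varepsilon$ and $E$. Choose $t_1<t_2$ such that $B\equiv E\cap[\alpha,t_1]$ and $E'\equiv E\cap[t_2,\beta]$ have positive measure, and let $\dot\omega$ be proportional to $1_{E'}$. Identify $e$ with $(e,0)$, and take

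$$x_0=(y_0,0),\qquad a(t,\tau)y=(-Dg(\tau,y_0)y,0)\quad(\tau\le t),$$

$$\varphi=-f(\cdot,x_0)+(Dg(\cdot,y_0)y_0,0),\qquad U=\{-\varepsilon,\varepsilon\}.$$

Then $\sigma$ is constant on the gaps of $E$, and $y=y_0+\sigma e+\eta$, where $\eta$ solves (2.12) with $\Phi=I$. For small $\varepsilon$ the singular part exists and is $O(\varepsilon)$. Thus $y(\beta)\ne y_0$ for every control, although $y(\beta)\to y_0$ along controls tending weakly to zero. This contradicts (L).

Hence $g$ is affine. The last paragraph of the proof of Corollary 2.10(a), which only needs $n\ge1$, now shows that every $h_i$ is concave.

Finally, suppose that $h$ is not nondecreasing in $\bar y$. Then Lemma 2.6 applies with some $p\in K_0^*$ and $e\in K_0$. Use (2.18) with $a=0$, $\varphi=-f(\cdot,x_0)$, $B=[\alpha,t_1]$ and $U=[0,\varepsilon)$. Then $Q(t)$ is a translate of $K_0$, and $x(\beta)=x_0+\eta_u(\beta)$. By (2.14), $p\cdot x(\beta)$ has no minimum, again contradicting (L). Q.E.D.

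Our last result concerns (D) again. It shows that the necessity in Theorem 2.7 depends on the Lipschitz continuity of $Df$.

Let $n\ge1$. For $1\le i\le N$ and $1\le l\le n$, choose smooth functions $\chi_{il},\tilde\chi_{il}$ of period $1$, all with mutually disjoint supports, each changing sign infinitely often in a period. Define $F,W:\mathbb R\times\mathbb R^n\to\mathbb R^N$ by

$$F_i(t,y)\equiv\sum_l\big(\chi_{il}(t)\cos y_l+\tilde\chi_{il}(t)\sin y_l\big),$$

$$W(t,y)\equiv\sum_{j\ge1}j!\,\delta_j^2\,F(t/\delta_j,\,y/\delta_j),\qquad\delta_j\equiv2^{-2^j}.\tag{2.19}$$

Since $\sum j!\,\delta_j^{1-\gamma}<+\infty$, the field $W$ has finite $C^{1,\gamma}$-norm for every $\gamma<1$.

**THEOREM 2.12.** *Let $K=K_0$, with $n\ge1$ and $\bar n\ge0$. Let $f^0$ be any drift of class $C^{1,1}$ which does not depend on $\bar y$, and let $\kappa\ne0$. Then $f\equiv f^0+\kappa W$ has properties* (F), (L) *and* (E).

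*Proof.* Condition (2.4) is trivial, so by Lemma 2.3 it suffices to verify replacement. Let $\nu$ be a relaxed input on $J$ satisfying (2.6). We shall find $w\in S$ with $x[w](t_+)=x[q](t_+)$.

Suppose first that every $d\in\mathscr V$ has regular part zero. By (2.5), all $w\in S$ have the same regular part as $q$. Lemma 2.4, for the zero drift and the cone $\{0\}$, gives $w\in S$ with $\int_Jw=\int_Jq$. This $w$ will do.

Otherwise, there is a bounded $d\in\mathscr V$ whose regular part is not a.e. zero. Let $\ell^0$ be a bound for $f^0$ and $Df^0$ on the ball of radius $R+3$. Choose an interior point $t_0$ of $J$ which is a Lebesgue point of $d$ and $\ell^0$, at which the regular part $y[q]$ of $x[q]$ has a derivative $y_1$, and at which the regular part $e$ of $d(t_0)$ is nonzero.

Restrict $j$ to a subsequence along which $(t_0,y[q](t_0))/\delta_j$ converges, modulo the periods of $F$, to some $(\tau_0,y_0)$. Put

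$$\Gamma(s)\equiv(\tau_0+s,\,y_0+sy_1),\qquad H(s)\equiv D_y^2F(\Gamma(s))(e,e),\qquad0<s<1.$$

We claim that $p\cdot H$ takes a positive value for every $p\ne0$. Choose $i,l$ with $p_ie_l\ne0$. At least one of the functions $\cos(y_0+sy_1)_l$ and $\sin(y_0+sy_1)_l$ has finitely many zeros in $[0,1]$; say the first. On the support of $\chi_{il}(\tau_0+\cdot)$ we have

$$p\cdot H(s)=-p_ie_l^2\,\chi_{il}(\tau_0+s)\cos(y_0+sy_1)_l,$$

and this takes both signs. The claim follows.

Consequently there are distinct $s_1,\dots,s_M$ and $\varrho>0$ such that the image of $\Sigma$ under $\pi(\theta)\equiv\sum\theta_iH(s_i)$ contains the closed ball of radius $4\varrho$ about $0$. Choose disjoint open intervals $J_i\subset(0,1)$ on which $|H-H(s_i)|\le\varrho$.

Put $A\equiv Df(\cdot,x[q])$, and define $r$ and $\Phi$ as in Lemma 2.4, so that (2.8) holds. For $\sigma\in C_c^1(0,1)$ put

$$q^{j,\sigma}(t)\equiv q(t)+\dot\sigma\Big(\frac{t-t_0}{\delta_j}\Big)d(t),\qquad\Lambda_j\sigma\equiv\int_J\Phi\,(q^{j,\sigma}-q).$$

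If $|\dot\sigma|\le1$, then $q^{j,\sigma}\in\bar S$. We show that if also $\Lambda_j\sigma=0$, then $z\equiv x[q^{j,\sigma}]-x[q]$ satisfies, uniformly in $\sigma$ as $j\to\infty$,

$$z(t_+)=\kappa\,j!\,\delta_j^3\,\Phi(t_0)\,\big(\mathscr R(\sigma)+o(1)\big),\tag{2.20}$$

where

$$\mathscr R(\sigma)\equiv\int_0^1\big[F(\Gamma+(0,\sigma e))-F(\Gamma)-\sigma D_yF(\Gamma)e\big]\,ds.$$

On $[t_0,t_0+\delta_j]$, Gronwall's inequality gives $z=O(\delta_j)$. The Lebesgue point property then gives

$$z(t_0+\delta_js)=\delta_j\big(\sigma(s)d(t_0)+o(1)\big).$$

Split the integral of $\Phi r$ over this interval according to the summands of $f$. The drift $f^0$ contributes $O(\delta_j^3)$. The terms of (2.19) with index below $j$ contribute $O(\delta_j^3\sum_{i<j}i!)$, and those with index above $j$ contribute $O(\delta_j^2\sum_{i>j}i!\,\delta_i)$. All three quantities are $o(j!\,\delta_j^3)$. By uniform continuity of $F$ and $D_yF$, the $j$th term contributes the right side of (2.20).

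Since $\Lambda_j\sigma=0$, (2.8) shows that $z=O(j!\,\delta_j^3)$ at $t_0+\delta_j$. By Gronwall's inequality this persists up to $t_+$. As $|r(t,z)|\le(\ell^0(t)+C)|z|^{3/2}$ for $|z|\le1$, the rest of the integral in (2.8) is $o(j!\,\delta_j^3)$. This proves (2.20).

Fix subspaces $X_i\subset C_c^1(J_i)$ of dimension $N+1$. For each $j$ choose $\sigma_{ij}\in X_i$ with $\Lambda_j\sigma_{ij}=0$ and $\int\sigma_{ij}^2=2$. These functions are bounded in $C^1$ uniformly in $j$. Put $\sigma_\theta\equiv\varepsilon\sum_i\sqrt{\theta_i}\,\sigma_{ij}$. Then

$$\mathscr R(\sigma_\theta)=\tfrac12\int_0^1H\sigma_\theta^2+O(\varepsilon^3).$$

Fix $\varepsilon$ so small that $M\varepsilon|\dot\sigma_{ij}|\le1$ and $|\varepsilon^{-2}\mathscr R(\sigma_\theta)-\pi(\theta)|\le2\varrho$ for all $i,j,\theta$. By (2.20) we can then fix $j$ so large that the normalized endpoint

$$P(w)\equiv\big(\kappa\,j!\,\delta_j^3\varepsilon^2\,\Phi(t_0)\big)^{-1}\big(x[w](t_+)-x[q](t_+)\big)$$

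satisfies $|P(q^{j,\sigma_\theta})-\pi(\theta)|\le3\varrho$ on $\Sigma$.

The input $q^{j,\sigma_\theta}$ is a convex combination of $q$ and the elements $q^{j,M\varepsilon\sigma_{ij}}$ of $\bar S$, the latter having the continuous weights $\sqrt{\theta_i}/M$. Lemma 2.2, with the identity in place of $\Phi$, and Gronwall's inequality therefore give a continuous family $w_\theta\in S$ whose solutions exist on $J$ and satisfy $|P(w_\theta)-\pi(\theta)|\le4\varrho$. Kakutani's theorem, applied to

$$\theta\mapsto\{\theta'\in\Sigma:P(w_\theta)-\pi(\theta)+\pi(\theta')=0\},$$

yields $\theta$ with $P(w_\theta)=0$. Q.E.D.

*Remark 2.13.* Condition (H) is preserved under pointwise limits. So if $f^0$ violates it, as $f^0=(0,y^2)$ does for $n=\bar n=1$, then so does $f^0+\kappa W$ for all small $\kappa$. Hence $C^{1,1}$ cannot be replaced in Theorem 2.7 by $C^{1,\gamma}$ for any $\gamma<1$. The field $W$ depends neither on $f^0$ nor on the control system.

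Let us compare these results with the literature. The sufficiency of an affine $g$ together with a concave $h$, in Corollary 2.10(c) and Theorem 2.11, rests on the idea of Cellina and Colombo [8] of passing to an affine majorant (cf. [4, 18]). What is added in those two statements is mainly the converse.

The theorem of Bressan and Piccoli [6, Theorem 2] does not cover (2.15) with $\lambda\ne0$, even for $\bar n=0$. Applied to $f(x)+\operatorname{co}C$ with $C$ compact, their condition (C1) makes $p\cdot f$ convex for every $p$, so that $f$ is affine. The conditions of Pedregal and Tiago [17] and of Coron, Deng and Zhang [10] allow nonlinear dynamics, but they are sufficient conditions on an individual problem.

For smooth $f$ and $K=\{0\}$, (H) says that the Lie bracket $[e,[e,f]]$ is parallel to $e$ for every constant field $e$. Bracket conditions of this kind occur in the bang-bang theorems of Krener [14] and Sussmann [19]. In homogeneous coordinates a projective drift leads to a bilinear system with inputs of rank one, a type studied by Brockett [7].

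The computation behind Lemma 2.5 is the classical second variation along a singular arc. Combining chattering with a fixed point theorem is likewise a familiar device (cf. Warga [21]). We know of no earlier source for the criterion (H), for the use of (2.7) with the body $Z$, or for the threshold at $C^{1,1}$.

## 3. Epilogue

Among $C^{1,1}$ drifts, the two structural assumptions of [3] can be relaxed by a definite amount and no further. Singular components may never act on regular ones, but they may act on each other. With two or more regular components, the only nonlinearity available to them is projective, and it is lost when all Volterra kernels are admitted.

Two questions remain open here. Theorem 2.11 quantifies over all kernels, so it does not classify the drifts compatible with one given kernel. Also, the field $W$ depends on time in an essential way, and we do not know whether (H) is necessary for autonomous drifts that are less smooth than $C^{1,1}$.
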